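# A Complete Conservation Law for Mutual and Directed Informations in Feedback Loops with Independent Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single feedback loop of $n$ causal blocks, possibly non-linear and time varying, with arbitrarily distributed signals. When the exogenous signals are mutually independent, we attach a non-negative flow to each arc of the loop. Every directed information from internal signals to another internal signal, causally conditioned or not, is a sum of these flows. So is every conditional mutual information among internal signals with a common horizon. This refines the conservation law of Derpich, Silva and Østergaard, and it has a converse. Over a finite horizon, if the directed information across each block is finite, all these quantities (between disjoint sets of signals) are reproduced by one loop that only routes independent messages. We thereby obtain the exact region of finite directed informations. For dependent exogenous signals and internal signals of finite total correlation, we find the least exogenous total correlation that can generate the internal signals. Routing reproduces the directed informations to within this amount.

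## I. Introduction

Massey's directed information [1] measures how much one random sequence reveals about another in a causal manner. It characterizes feedback capacity [2], [3] and enters the fundamental limits of networked control [4]; see [5] for a recent survey. Writing $x^i=(x(1),\dots,x(i))$, it is given by

$$I(x^k\to y^k)=\sum_{i=1}^k I(y(i);x^i\mid y^{i-1}).\tag{1}$$

Massey and Massey [6] showed that the two directions add up to the mutual information:

$$I(x^k;y^k)=I(x^k\to y^k)+\sum_{i=1}^k I(x(i);y^{i-1}\mid x^{i-1}).\tag{2}$$

Derpich, Silva and Østergaard [7] considered a loop $e\to x\to y\to u\to e$, in which the blocks producing $e,x,y,u$ receive exogenous signals $r,p,s,q$, respectively. Their main result [7, Theorem 1] gives

$$I(x^k\to y^k)\le I(p^k,q^k,r^k;y^k),\tag{3}$$

with equality if $s$ is independent of $(p,q,r)$. They read this equality as a law of conservation of information flow. For mutually independent exogenous signals, they deduced [7, Theorem 3] that

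$$I(x^k\to y^k)=I(r^k;u^k)+I(p^k;e^k)+I(q^k;y^k)+I(p^k;u^k|e^k)+I(r^k,p^k;y^k|u^k).\tag{4}$$

Under independence conditions they also obtained the data-processing inequality

$$I(x^k\to y^k)\ge I(e^k\to u^k).\tag{5}$$

Derpich and Østergaard [8] later developed (3) and (5), together with a conditional form of (5). Related decompositions for channels with noisy feedback appear in [9], [10].

Each of these works establishes particular relations. As far as we know, none of them determines which values the directed informations in a loop can take together. Without feedback, the corresponding question has a known answer. Kawabata and Yeung [11] proved that the information measure ($I$-measure) of a discrete Markov chain is non-negative and is carried by intervals of the chain; see also [12]. This does not extend to Markov random fields on a cycle, since only paths and forests of paths force non-negativity [13].

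In this paper we show that causality restores that structure, with arcs of the loop in place of intervals.

- For independent exogenous signals, Theorem 1 extends the equality in (3) to causally conditioned directed informations. It expresses these, and the conditional mutual informations among internal signals, through a single family of $n^2$ non-negative flows.
- For independent exogenous signals and finite values, Theorem 2 determines exactly which flows can occur, jointly over all times up to a finite horizon. This yields the region of directed informations and a finite test for linear inequalities.
- For dependent exogenous signals, Proposition 1 bounds the gap in (3). When the internal signals have finite total correlation, Theorem 3 gives a necessary and sufficient condition for the decomposition, and bounds the error when the condition fails.

We use two known tools. Lemma 1 is a standard identity from secret-key agreement [14], [15]. The proof of Theorem 3 uses the relative-entropy projection onto a graphical model, as in [16], [17]. A closely related lower bound on noise dependence, for discrete variables, is given in [18].

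Section II describes the system, and Section III states the results. Section IV contains the proofs, which rely on two lemmas in the Appendix. Sections V and VI discuss applications and conclude.

## II. Preliminaries

### A. System Description

There are $n\ge2$ blocks, indexed modulo $n$, and a finite horizon $K$. All random variables take values in standard Borel spaces, and all mappings are measurable. Block $j$ has an exogenous signal $w_j$ and produces the internal signal

$$x_j(i)=\mathcal S_{j,i}\big(x_{j-1}^{\delta_j(i)},w_j\big),\qquad 1\le i\le K.\tag{6}$$

Here $\delta_j(i)\in\{0,\dots,i\}$, so the delay is $i-\delta_j(i)$, and $x_j^0$ is empty. For every $i\ge1$, at least one block has $\delta_j(i)<i$. The system of [7] is the case $n=4$, with $(x_1,\dots,x_4)=(e,x,y,u)$ and $(w_1,\dots,w_4)=(r^K,p^K,s^K,q^K)$.

We take each $\delta_j$ to be non-decreasing. This excludes no system, because $\delta_j$ can be replaced by its running maximum.

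The *arc* $[a,b]$ is the ordered list $a,a+1,\dots,b$, with between $1$ and $n$ elements. There are $n^2$ arcs, including the $n$ full turns $[a,a-1]$. A round bracket removes an endpoint, so $(a,a]$ is empty. For a set $E$ of indices, we write $w_E=(w_j)_{j\in E}$ and $x_E^k=(x_j^k)_{j\in E}$.

Let $\delta_{ab}=\delta_{a+1}\circ\cdots\circ\delta_b$, with $\delta_{aa}$ the identity. The following properties hold for $a\ne b$.

- **(P1)** $x_b^i$ is a function of $(x_a^{\delta_{ab}(i)},w_{(a,b]})$. This follows by iterating (6).
- **(P2)** $x_a^{\delta_{ab}(i)}$ is a function of $(x_b^{i-1},w_{(b,a]})$. This follows from (P1), since $\delta_{ba}(\delta_{ab}(i))<i$.
- **(P3)** Order the samples by time. Within time $i$, go once around the loop, starting from a block with $\delta_j(i)<i$. In this order, called the *schedule*, all samples in $x_a^{\delta_{ab}(i)}$ precede $x_b(i)$.

### B. Directed Information with Forward Delays

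Fix a destination $b$ and a set $E$ with $b\notin E$. Let $\nu_b(E)$ be the first element of $E$ in the list $b-1,b-2,\dots,b+1$, and set $\nu_b(\emptyset)=b$. Then $E\subseteq(b,\nu_b(E)]$. The samples of $x_E$ that can affect $x_b(i)$ are

$$\xi_E(i)=\big(x_j^{\delta_{jb}(i)}\big)_{j\in E}.$$

**Definition 1.** *For $b\notin A\cup C$,*

$$I(x_A^k\to x_b^k\,\|\,x_C^k)=\sum_{i=1}^k I\big(x_b(i);\xi_A(i)\mid x_b^{i-1},\xi_C(i)\big).\tag{7}$$

This is Kramer's causal conditioning [2], with the forward delay of [7] applied to each signal along its path to $b$. We omit $C$ when it is empty. We abbreviate $D_k(a,b)=I(x_a^k\to x_b^k)$ for $a\neq b$, and set $D_k(b,b)=0$ by convention.

Logarithms are in base 2, and $\mathrm{KL}$ denotes relative entropy. The *total correlation* $\mathrm{TC}$ of a family of random variables is the relative entropy between their joint law and the product of their marginals.

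Informations may be infinite unless stated otherwise. The chain rule

$$I(\alpha,\beta;\gamma\mid\tau)=I(\alpha;\gamma\mid\tau)+I(\beta;\gamma\mid\alpha,\tau)\tag{8}$$

and the chain rule for relative entropy both hold in $[0,\infty]$ [19].

## III. Information Identities and Inequalities

### A. Mutual and Directed Informations as Sums of Flows

Consider an observer of $x_b$ who also knows the exogenous signals entering outside $[a,b]$. This observer holds

$$v_{ab}^k=\big(x_b^k,\,w_{[a,b]^c}\big).$$

By (6), for $b\neq a$, the variable $v_{ab}^k$ is a function of $v_{a,b-1}^{\delta_b(k)}$, and hence of $v_{a,b-1}^k$. Thus, despite the feedback, the observer's knowledge can only decrease as $b$ moves downstream from $a$.

**Definition 2 (Flows).** *Let $F_k(a,b)=I(w_a;v_{ab}^k)$. The flow on the arc $[a,b]$ is*

$$\mu_k[a,b]=\begin{cases}I(w_a;v_{ab}^k\mid v_{a,b+1}^k),& b\ne a-1,\\ I(w_a;x_{a-1}^k),& b=a-1.\end{cases}\tag{9}$$

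It measures the information that enters at $a$, reaches $b$, and gets no further. If $b$ precedes $b'$ on $[a,a-1]$, then (8) gives

$$I(w_a;v_{ab}^k\mid v_{ab'}^k)=\sum_{l\in[b,b')}\mu_k[a,l],\qquad\text{and, for all } b,\quad F_k(a,b)=\sum_{l\in[b,a-1]}\mu_k[a,l].\tag{10}$$

**Theorem 1 (Conservation Along Arcs).** *Let $w_1,\dots,w_n$ be mutually independent, and let $k\le K$.*

*(i) Let $b\notin A\cup C$, $a=\nu_b(A\cup C)$ and $c=\nu_b(C)$. Then*

$$I(x_A^k\to x_b^k\,\|\,x_C^k)=I\big(w_{(c,a]};x_b^k\mid w_{(b,c]}\big)=\sum_{j\in(c,a]}F_k(j,b)=\sum_J\mu_k(J).\tag{11}$$

*The last sum is over the arcs that contain $b$ and that, before reaching $b$, visit $A$ but not $C$.*

*(ii) For all sets $A,B,C$,*

$$I(x_A^k;x_B^k\mid x_C^k)=\sum_J\mu_k(J),\tag{12}$$

*where the sum is over the arcs that meet both $A$ and $B$ and avoid $C$.*

The equality case of (3) is the first equality in (11), with $A=\{2\}$, $b=3$ and $C=\emptyset$. In (4), the first three terms are full-turn flows, and the other two collect the shorter arcs through the link from $x$ to $y$.

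*Remark 1.* Under the hypothesis of Theorem 1, the flows can be computed from the internal signals alone:

$$\mu_k[a,b]=I(x_a^k;x_b^k\mid x_{a-1}^k,x_{b+1}^k)\quad(b\neq a-1),\qquad \mu_k[a,a-1]=D_k(a,a-1).\tag{13}$$

Also, (12) gives $I(x_A^k;x_B^k|x_C^k)\le I(x_A^k;x_B^k)$. For finite entropies, it says that the $I$-measure of the internal signals is non-negative.

*Remark 2.* Theorem 1 does not extend to any other strongly connected network. In such a network some block reads two other signals. These may carry independent fair bits, and the block may output their sum modulo 2. Conditioning on that output increases their mutual information, which no formula like (12) allows.

### B. All Relationships Between Directed Informations

We now show that the only constraints on the flows are that information accumulates and that it cannot be forwarded before it arrives.

**Definition 3.** *A table of finite numbers $f_k(a,b)$, $0\le k\le K$, is* admissible *if*

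$$0=f_0(a,b)\le\cdots\le f_K(a,b)\ \text{ for all }a,b,\qquad f_k(a,b)\le f_{\delta_b(k)}(a,b-1)\ \text{ for }b\ne a.\tag{14}$$

*In a* routing loop, *the exogenous signals consist of finitely many mutually independent, finite-valued messages. Each $x_b(k)$ is a predetermined list of messages copied from $w_b$ or from $x_{b-1}^{\delta_b(k)}$.*

**Theorem 2 (Converse).** *Fix $n$, $K$ and the delays.*

*(i) A table of finite numbers is the table $F$ of a loop with independent exogenous signals if and only if it is admissible. In that case it is the table of a routing loop.*

*(ii) Consider a loop with independent exogenous signals and $D_K(j-1,j)<\infty$ for all $j$. There is one routing loop which, for all $k\le K$, has the same values of (11), and the same values of (12) whenever $A\cap B=\emptyset$. If all $H(x_j^K)$ are finite, the restriction $A\cap B=\emptyset$ can be dropped.*

Under these hypotheses, any relation among these quantities, linear or not, holds for all loops as soon as it holds for routing loops.

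To make this explicit, consider an array of finite numbers $D_k(a,b)$, with $D_0=0$ and $D_k(b,b)=0$. For $a\ne b$, put

$$G_k(a,b)=D_k(a,b)-D_k(a-1,b).$$

**Corollary 1 (Region of Directed Informations).** *The array is generated by a loop with the given delays and independent exogenous signals if and only if, for $1\le k\le K$ and $a\neq b$,*

$$\begin{aligned}G_{k-1}(a,b)&\le G_k(a,b),\\ G_k(a,b)&\le G_{\delta_b(k)}(a,b-1)&&\text{if }b\ne a+1,\\ G_k(a,a+1)&=0&&\text{if }\delta_{a+1}(k)=0.\end{aligned}\tag{15}$$

*If $\delta_{ab}(K)\ge1$ for all $a,b$, the attainable finite values of $D_K$ alone form the simplicial cone given by the $n(n-1)$ inequalities*

$$G_K(a,a+1)\ge G_K(a,a+2)\ge\cdots\ge G_K(a,a-1)\ge0,\qquad a=1,\dots,n.\tag{16}$$

For the four-block loop, omitting the horizon, (16) consists of

$$I(x\to y)-I(e\to y)\ \ge\ I(x\to u)-I(e\to u)\ \ge\ I(x\to e)\ \ge\ 0\tag{17}$$

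and its three rotations. The necessity of (17) can also be extracted from [7, Theorem 5]. Corollary 1 shows that there are no further constraints. Data processing alone does not describe the region: assigning the value 1 to all twelve directed informations satisfies every nested inequality of type (5), but violates (17).

**Corollary 2 (One-Bit Test).** *Consider a homogeneous linear inequality among the quantities (11) and the quantities (12) with $A\cap B=\emptyset$. Different terms may have different horizons $k\le K$. For given delays, it holds for all loops with independent exogenous signals and finite $D_K(j-1,j)$ if and only if it holds for the routing loops whose only message is one fair bit.*

### C. Dependent Exogenous Signals

We first bound the gap in (3) and the possible violation of (5).

**Proposition 1.** *Let the exogenous signals have any joint law. If $A\ne\emptyset$, $b\notin A$ and $a=\nu_b(A)$, then*

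$$I(x_A^k\to x_b^k)\le I(w_{(b,a]};x_b^k)\le I(x_A^k\to x_b^k)+I(w_{(b,a]};w_{(a,b]}).\tag{18}$$

*If $c$ strictly precedes $d$ on an arc $[a,b]$, then*

$$D_k(a,b)\le D_k(c,d)+I(w_{(d,c]};w_{(c,d]})+I(w_{(b,a]};w_{(d,b]}).\tag{19}$$

For example, (5) holds whenever $s$ is independent of $(p,q,r)$ and $q$ is independent of $r$.

Any $n$ jointly distributed sequences are the internal signals of some loop, since one may take $w_j=x_j^K$. The next result shows that a single number, computed from these sequences, controls the failure of the decomposition.

**Theorem 3.** *Fix the delays. Let $x_1^K,\dots,x_n^K$ be any sequences with finite total correlation, and put*

$$\kappa=\mathrm{TC}(x_1^K,\dots,x_n^K)-\sum_{j=1}^n D_K(j-1,j).\tag{20}$$

*(i) $\kappa$ is the minimum of $\mathrm{TC}(w_1,\dots,w_n)$ over all loops whose internal signals have the given joint law.*

*(ii) There are non-negative weights on the arcs whose sums, as in Theorem 1, give all the left-hand sides of (11) and (12) at $k=K$ if and only if $\kappa=0$.*

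*(iii) There is one routing loop, with signals $\tilde x_j$, such that for all $k\le K$ and $b\notin A$,*

$$0\le I(\tilde x_A^k\to\tilde x_b^k)-I(x_A^k\to x_b^k)\le\kappa.\tag{21}$$

*It also reproduces every quantity (7) to within $\kappa$, and every $I(x_a^k;x_b^k|x_C^k)$ with $a\ne b$ to within $4\kappa$. If $n\ge3$ and $\delta_{13}(K)\ge1$, the coefficient of $\kappa$ in the one-sided bound (21) cannot be lowered.*

The condition $\kappa=0$ is an $n$-signal version of (2). By part (ii), this one identity forces the whole decomposition. The coefficients in part (iii) depend on neither $n$ nor $K$.

## IV. Proofs

**Proof of Theorem 1(i).** Put $\tau=w_{(b,c]}$ and $\alpha=w_{(c,a]}$. By Lemma 2(a) and independence,

$$I\big(\tau,\alpha;x_b(i)\mid x_b^{i-1},\xi_{A\cup C}(i)\big)=0,\qquad I\big(\tau;x_b(i)\mid x_b^{i-1},\xi_C(i)\big)=0.\tag{22}$$

Each statement is trivial when its index set is empty. Hence

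$$\begin{aligned}I\big(x_b(i);\xi_A(i)\mid x_b^{i-1},\xi_C(i)\big)&\overset{(a)}=I\big(x_b(i);\xi_A(i),\tau,\alpha\mid x_b^{i-1},\xi_C(i)\big)\\&\overset{(b)}=I\big(x_b(i);\tau,\alpha\mid x_b^{i-1},\xi_C(i)\big)\\&\overset{(c)}=I\big(x_b(i);\alpha\mid x_b^{i-1},\tau\big).\end{aligned}$$

Step (a) uses the first part of (22). Step (b) holds because $\xi_A(i)$ is a function of $(x_b^{i-1},\tau,\alpha)$, by (P2). Step (c) uses the second part of (22), and the fact that $\xi_C(i)$ is a function of $(x_b^{i-1},\tau)$.

Summing over $i$ gives the first equality in (11). By (8) and independence,

$$I(\alpha;x_b^k\mid\tau)=\sum_{j\in(c,a]}I(w_j;x_b^k\mid w_{(b,j)})=\sum_{j\in(c,a]}F_k(j,b).$$

By (10), this is the total flow on the arcs that start in $(c,a]$ and contain $b$. These are exactly the arcs in the statement. ∎

**Proof of Theorem 1(ii).** We omit the horizon $k$. Both sides of (12) are symmetric in $A$ and $B$. Both obey the chain rule, because an arc that meets $A\cup A'$ either meets $A$, or meets $A'$ and avoids $A$. Both vanish when $A\subseteq C$. It therefore suffices to take $A=\{a\}$ and $B=\{b\}$, with $a,b\notin C$.

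*Case 1: $C=\emptyset$ and $a=b$.* Since $x_b$ is a function of the exogenous signals, $I(x_b;x_b)=I(w_1,\dots,w_n;x_b)$. Expanding in the order $b+1,\dots,b$ gives $\sum_jF(j,b)$. This is the total flow on the arcs containing $b$.

*Case 2: $C=\emptyset$ and $a\ne b$.* We follow the argument behind (2). Put $\theta=w_{(b,a]}$ and $\sigma=w_{(a,b]}$. List the samples of $x_a$ and $x_b$ in schedule order as $z_1,z_2,\dots$. Let $X_t$ and $Y_t$ be the samples of $x_a$ and of $x_b$, respectively, among the first $t$.

Suppose $z_t$ belongs to $x_b$. By (P1), (P3) and Lemma 1, $I(\theta;z_t|z^{t-1})=0$. Moreover, $X_{t-1}$ is a function of $(\theta,Y_{t-1})$. Therefore

$$I(X_t;Y_t)=I(X_{t-1};Y_{t-1})+I(X_{t-1};z_t|Y_{t-1})=I(X_{t-1};Y_{t-1})+I(\theta;z_t|Y_{t-1}).$$

The symmetric identity holds when $z_t$ belongs to $x_a$. By induction,

$$I(x_a;x_b)=I(\theta;x_b)+I(\sigma;x_a).$$

By part (i), the first term counts the arcs that visit $a$ before $b$. The second counts those that visit $b$ before $a$.

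*Case 3: $a\neq b$, and $C$ contains some $c\in(b,a)$ and some $c'\in(a,b)$.* Every arc through $a$ and $b$ meets $C$, so the right-hand side of (12) is zero. By (P1), $x_a$ is a function of $(x_C,w_{(c,c']})$, and $x_b$ is a function of $(x_C,w_{(c',c]})$. By Lemma 2(b), the left-hand side is also zero.

*Case 4: $C\neq\emptyset$ and, after exchanging $a$ and $b$ if necessary, $C\cap[a,b]=\emptyset$.* This includes $a=b$. Let $c$ be the nearest element of $C$ upstream of $a$, and $c'$ the nearest downstream of $b$. Partition the exogenous signals as

$$\alpha=w_{(c,a]},\qquad\beta=w_{(a,b]},\qquad\gamma=w_{(b,c']},\qquad\tau=w_{(c',c]}.$$

If $c=c'$, then $\tau$ is empty. Lemma 2(b) gives

$$I(\alpha,\beta,\gamma;\tau\mid x_C)=0,\qquad I(\tau,\alpha;\beta,\gamma\mid x_a,x_{c'})=0,\qquad I(\tau,\alpha,\beta;\gamma\mid x_b,x_{c'})=0.\tag{23}$$

It follows that

$$\begin{aligned}I(x_a;x_b\mid x_C)&\overset{(a)}=I(x_a;x_b\mid x_{c'},\tau)\overset{(b)}=I(\alpha;x_b\mid x_{c'},\tau)\overset{(c)}=I(\alpha;x_b,\gamma\mid x_{c'},\tau)\\&\overset{(d)}=\sum_{j\in(c,a]}I(w_j;v_{jb}\mid v_{jc'})\overset{(10)}=\sum_{j\in(c,a]}\ \sum_{l\in[b,c')}\mu[j,l].\end{aligned}$$

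The steps are justified as follows.

- (a) The pair $(x_a,x_b)$ is a function of $(x_c,\alpha,\beta)$. The first relation in (23) therefore allows us to add $\tau$ to the conditioning. Then $x_C$ is a function of $(x_{c'},\tau)$.
- (b) Both sides equal $I(\alpha,x_a;x_b|x_{c'},\tau)$. Indeed, $x_a$ is a function of $(x_{c'},\tau,\alpha)$. Also, $x_b$ is a function of $(x_a,\beta)$, so the second relation gives $I(\alpha;x_b|x_a,x_{c'},\tau)=0$.
- (c) The third relation gives $I(\alpha;\gamma|x_b,x_{c'},\tau)=0$.
- (d) This is (8), since $v_{jb}=(x_b,\gamma,\tau,w_{(c,j)})$ and $v_{jc'}=(x_{c'},\tau,w_{(c,j)})$.

The final double sum runs over exactly the arcs that contain $a$ and $b$ and avoid $C$. No information was subtracted, so infinite values are covered. ∎

**Proof of Theorem 2.** (i) Independence gives $F_0=0$, and $F_k$ is non-decreasing in $k$. The last inequality in (14) holds because $v_{ab}^k$ is a function of $v_{a,b-1}^{\delta_b(k)}$. These two monotonicity properties require neither independence nor finiteness.

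Conversely, let $f$ be admissible. For each $a$, list the distinct values of $f_k(a,b)$, over all $k$ and $b$, as $0=t_0<t_1<\dots<t_L$. Choose finite-valued messages $m_{a,l}$ with $H(m_{a,l})=t_l-t_{l-1}$, mutually independent over all $a$ and $l$. Put

$$M_a(t_l)=(m_{a,1},\dots,m_{a,l}),\qquad w_a=M_a(t_L),$$

so that $H(M_a(t_l))=t_l$. Define

$$x_b(k)=\big(M_a(f_k(a,b))\big)_{a=1}^n.$$

Block $b$ takes the component $a=b$ from $w_b$. By (14), each other component is empty or is a prefix of the corresponding component of $x_{b-1}(\delta_b(k))$. This is therefore a routing loop with the prescribed delays.

In this loop, $v_{ab}^k$ is equivalent to $M_a(f_k(a,b))$ together with a function of the exogenous signals other than $w_a$. Hence $F_k(a,b)=f_k(a,b)$.

(ii) For $a\ne b$, (11) gives $F_k(a,b)\le D_K(b-1,b)<\infty$. Let $N$ be the largest of these off-diagonal entries. The table $\min\{F,N\}$ is admissible and agrees with $F$ off the diagonal. Realize it by a routing loop.

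By (10), the two loops have the same flows on all arcs with at least two elements. No other arcs occur in (11), or in (12) when $A\cap B=\emptyset$. If the entropies are finite, then $F_k(a,a)\le H(x_a^K)<\infty$, and we can realize $F$ itself. ∎

**Proof of Corollary 1.** By (11), $D_k(a,b)=\sum_{j\in(b,a]}F_k(j,b)$. This is equivalent to $G_k(a,b)=F_k(a,b)$ for all $a\ne b$, so (15) follows from (14).

Conversely, suppose (15) holds. Complete $G$ with diagonal entries equal to $0$ at $k=0$, and to the largest entry of $G$ at $k\ge1$. The resulting table is admissible, and Theorem 2(i) applies.

Conditions (15) imply (16). Given values $G_K$ satisfying (16), put $G_k(a,b)=G_K(a,b)$ if $\delta_{ab}(k)\ge1$, and $G_k(a,b)=0$ otherwise. This array satisfies (15), because $\delta_{ab}=\delta_{a,b-1}\circ\delta_b$. The cone is simplicial because the slacks in (16) are an invertible linear function of $D_K$. ∎

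**Proof of Corollary 2.** Necessity is clear. For sufficiency, Theorem 2(ii) reduces the problem to routing loops. There, every term is a linear function of the admissible table $f$.

With the levels $t_l$ used above, $f$ is the sum over $a$ and $l$ of $t_l-t_{l-1}$ times the table

$$(k,a',b)\mapsto\mathbf 1\{a'=a,\ f_k(a,b)\ge t_l\}.$$

Each such table is admissible, and the construction realizes it with one fair bit. ∎

**Proof of Proposition 1.** Put $\theta=w_{(b,a]}$. By (P2) and (8),

$$I(\theta;x_b(i)|x_b^{i-1})=I(\xi_A(i);x_b(i)|x_b^{i-1})+I(\theta;x_b(i)|x_b^{i-1},\xi_A(i)).$$

Summing over $i$ and applying Lemma 2(a) gives (18).

For (19), note that $x_b^k$ is a function of $(x_d^k,w_{(d,b]})$, and that $(d,b]\cup(b,a]\subseteq(d,c]$. Hence

$$D_k(a,b)\le I(\theta;x_b^k)\le I(\theta;w_{(d,b]})+I(\theta;x_d^k\mid w_{(d,b]})\le I(\theta;w_{(d,b]})+I(w_{(d,c]};x_d^k).$$

Applying (18) to the last term finishes the proof. ∎

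**Proof of Theorem 3(i).** Let $P_x$ be the given joint law. Let $\eta_j(i)$ collect all samples that precede $x_j(i)$ in the schedule. It contains $\pi_j(i)=(x_j^{i-1},x_{j-1}^{\delta_j(i)})$.

The chain rule for relative entropy gives $\mathrm{TC}(x_1^K,\dots,x_n^K)=\sum_{j,i}I(x_j(i);\eta_j(i)|x_j^{i-1})$. By (8), therefore,

$$\kappa=\sum_{j,i}I\big(x_j(i);\eta_j(i)\mid\pi_j(i)\big)\ge0.\tag{24}$$

*Lower bound.* Take a loop generating $P_x$, and assume $\mathrm{TC}(w)<\infty$. Drive the same blocks with independent exogenous signals having the same marginals. Let $Q_x$ be the resulting law of the internal signals. By data processing, $\mathrm{KL}(P_x\|Q_x)\le\mathrm{TC}(w)$.

In the modified loop, Lemma 2(a) shows that $x_j(i)$ is independent of $w_{(j,j-1]}$ given $\pi_j(i)$. By (P1) and (P3), $\eta_j(i)$ is a function of $(w_{(j,j-1]},x_j^{i-1})$. Thus, under $Q_x$, the conditional law of $x_j(i)$ given $\eta_j(i)$ depends only on $\pi_j(i)$. Expanding along the schedule gives

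$$\mathrm{KL}(P_x\|Q_x)=\kappa+\sum_{j,i}\mathbb E_{P_x}\,\mathrm{KL}\big(P_{x_j(i)|\pi_j(i)}\,\big\|\,Q_{x_j(i)|\pi_j(i)}\big)\ge\kappa.$$

*Attainment.* Every probability kernel into a standard Borel space can be realized as a measurable function of its argument and an independent uniform variable [20, Lemma 3.22]. Realize each kernel $P_{x_j(i)|\pi_j(i)}$ in this way, with mutually independent uniform variables. Let $w_j$ collect those used by block $j$.

Since $\delta_j$ is non-decreasing, each block can recompute its own past outputs. We obtain a loop of the form (6) with a product exogenous law $R_w$. Write $x=\Phi(w)$ for its internal signals and $R_x$ for their law. By (24) and the chain rule, $\mathrm{KL}(P_x\|R_x)=\kappa<\infty$. In particular, $\rho=dP_x/dR_x$ exists.

Now keep the blocks, and change the exogenous law to

$$dP_w=(\rho\circ\Phi)\,dR_w.$$

The internal signals then have law $P_x$, and $\mathrm{KL}(P_w\|R_w)=\kappa$. Since $R_w$ is a product law,

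$$\kappa=\mathrm{TC}(w)+\sum_j\mathrm{KL}(P_{w_j}\|R_{w_j})\ge\mathrm{TC}(w).$$

Together with the lower bound, this proves (i). ∎

**Proof of Theorem 3(ii).** If $\kappa=0$, part (i) provides a loop with independent exogenous signals, and Theorem 1 applies.

Conversely, suppose such weights $\mu$ exist. By (12), the total correlation $\sum_{j\ge2}I(x_j^K;x_1^K,\dots,x_{j-1}^K)$ equals $\sum_J(|J|-1)\mu(J)$. By (11), $\sum_jD_K(j-1,j)$ has the same value. Hence $\kappa=0$. ∎

**Proof of Theorem 3(iii).** Take a loop generating $P_x$ with $\mathrm{TC}(w)=\kappa$, and let $F$ be its table. For $A\ne\emptyset$ and $a=\nu_b(A)$, (8) and (18) give

$$\begin{aligned}\sum_{j\in(b,a]}F_k(j,b)&=\mathrm{TC}(w_{(b,a]})+I(w_{(b,a]};x_b^k)\\&\le \mathrm{TC}(w_{(b,a]})+I(w_{(b,a]};w_{(a,b]})+I(x_A^k\to x_b^k)\\&\le\kappa+I(x_A^k\to x_b^k).\end{aligned}\tag{25}$$

The last step uses $\mathrm{TC}(w)=\mathrm{TC}(w_{(b,a]})+\mathrm{TC}(w_{(a,b]})+I(w_{(b,a]};w_{(a,b]})$. Taking $A=\{b-1\}$ shows that the off-diagonal entries of $F$ have a finite maximum $N$. Define

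$$f_k(j,b)=\min\{F_k(j,b),N\}\,\mathbf 1\{\delta_{jb}(k)\ge1\}.$$

This table is admissible, by the monotonicity properties of $F$ and the identity $\delta_{jb}=\delta_{j,b-1}\circ\delta_b$ for $j\ne b$. Let $\tilde x$ be the signals of its routing loop. Then

$$I(\tilde x_A^k\to\tilde x_b^k)=\sum_{j\in U}F_k(j,b),\qquad U=\{j\in(b,a]:\delta_{jb}(k)\ge1\}.$$

The upper bound in (21) now follows from (25).

For the lower bound, note that $U=(c,a]$ for some $c\in[b,a]$. For $i\le k$, the variable $\xi_A(i)$ is a function of $(w_U,x_b^{i-1})$. If $c=b$, this is (P2). Otherwise $\delta_{cb}(k)=0$, so indices outside $U$ contribute no samples, and (P1) expresses the remaining samples through $w_U$. Consequently,

$$I(x_A^k\to x_b^k)\le I(w_U;x_b^k)=\sum_{j\in U}I(w_j;x_b^k\mid w_{(c,j)})\le\sum_{j\in U}F_k(j,b).$$

This proves (21). The quantity (7) equals $I(x_{A\cup C}^k\to x_b^k)-I(x_C^k\to x_b^k)$, so it is reproduced to within $\kappa$.

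Next, let $|E|\ge2$, and let $e^-$ be the cyclic predecessor of $e$ in $E$. Merging the blocks in each $(e^-,e]$ gives a loop with internal signals $x_E$. Its exogenous total correlation is at most $\kappa$. Part (i), applied at horizon $k$, yields

$$\mathrm{TC}(x_E^k)=\sum_{e\in E}D_k(e^-,e)+\kappa_E,\qquad0\le\kappa_E\le\kappa.\tag{26}$$

This is trivially true for $|E|\le1$. For the routing loop it holds with $\kappa_E=0$.

We may assume $a,b\notin C$, since otherwise both conditional mutual informations vanish. Then

$$I(x_a^k;x_b^k|x_C^k)=\mathrm{TC}(x_{C\cup\{a,b\}}^k)+\mathrm{TC}(x_C^k)-\mathrm{TC}(x_{C\cup\{a\}}^k)-\mathrm{TC}(x_{C\cup\{b\}}^k).$$

Substitute (26). In Cases 2, 3 and 4 of the proof of Theorem 1(ii), the directed informations add up, respectively, to

$$D_k(a,b)+D_k(b,a),\qquad 0,\qquad D_k(a,b)+D_k(c,c')-D_k(a,c')-D_k(c,b).$$

By (21), each expression differs between the two loops by at most $2\kappa$. The four terms $\kappa_E$, two with each sign, contribute at most another $2\kappa$.

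Finally, let $w_1=w_3=x_1(1)=x_3(K)$ be one fair bit, with everything else constant. Then $\kappa\le1$, $D_K(1,3)=1$ and $D_K(1,2)=0$. By (11), any routing loop satisfying the lower bound in (21) has

$$I(\tilde x_1^K\to\tilde x_2^K)\ge I(\tilde x_1^K\to\tilde x_3^K)\ge1.$$

Its error for the pair $(1,2)$ is therefore at least $1$, so the coefficient cannot be lowered. ∎

## V. Potential Applications

Converse arguments in networked control and in noisy-feedback communication often combine several information inequalities around a loop [4], [8], [9]. Within the scope of Corollary 2, a proposed inequality can be decided by following a single bit. At one horizon, it suffices to check each arc the bit can traverse. A failed check supplies a counterexample.

Theorem 3 bears on the inference of causal structure from observed processes [17]. The number $\kappa$ is exactly the exogenous total correlation needed to explain them by a given loop. Pairwise measurements already give a lower bound: by (21), violating any inequality in (16) by $\varepsilon$ forces $\kappa\ge\varepsilon/2$. For the same reason, if the exogenous total correlation is $o(K)$, directed information rates satisfy (16) whenever they exist and are finite.

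## VI. Conclusions

For a single loop with independent exogenous signals, we have refined the conservation law of [7] into a decomposition over non-negative flows on arcs. For a finite horizon and finite values, the decomposition is complete: routing attains everything that general causal blocks attain for the quantities in Theorem 1. With dependent exogenous signals and finite internal total correlation, routing reproduces the directed informations to within $\kappa$.

We do not determine the exact region for a prescribed $\kappa>0$. The characterization also does not cover mutual informations involving arbitrary subsets of exogenous signals, or those whose arguments have different horizons.

## VII. Appendix

The first lemma is the identity behind the converse bounds in [14], [15]. We include its short proof, which is valid for general alphabets.

**Lemma 1.** *Let $\{1,\dots,T\}$ be partitioned into $\mathcal T_\theta$ and $\mathcal T_\sigma$. Suppose $z_t$ is a function of $(\theta,z^{t-1})$ for $t\in\mathcal T_\theta$, and of $(\sigma,z^{t-1})$ for $t\in\mathcal T_\sigma$. Then*

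$$I(\theta;\sigma)=I(\theta;\sigma|z^T)+\sum_{t\in\mathcal T_\theta}I(\sigma;z_t|z^{t-1})+\sum_{t\in\mathcal T_\sigma}I(\theta;z_t|z^{t-1}).$$

*Proof.* For $t\in\mathcal T_\theta$,

$$I(\theta;\sigma|z^{t-1})=I(\theta,z_t;\sigma|z^{t-1})=I(\sigma;z_t|z^{t-1})+I(\theta;\sigma|z^t).$$

The case $t\in\mathcal T_\sigma$ is symmetric. Iterating over $t$ gives the result. ∎

**Lemma 2.** *The following hold in the loop (6).*

*(a) If $E\ne\emptyset$, $b\notin E$ and $a=\nu_b(E)$, then*

$$\sum_{i=1}^kI\big(w_{(b,a]};x_b(i)\mid x_b^{i-1},\xi_E(i)\big)\le I(w_{(b,a]};w_{(a,b]}).$$

*(b) If the exogenous signals are mutually independent and $c,c'$ are distinct elements of $E$, then*

$$I(w_{(c,c']};w_{(c',c]}\mid x_E^k)=0.$$

*Proof.* (a) Put $\theta=w_{(b,a]}$ and $\sigma=w_{(a,b]}$, and consider the sequence

$$\xi_E(1),\ x_b(1),\ \xi_E(2),\ x_b(2),\ \dots,\ \xi_E(k),\ x_b(k).$$

By (P2), $\xi_E(i)$ is a function of $(\theta,x_b^{i-1})$. By (P1), $x_b(i)$ is a function of $(\sigma,\xi_E(i))$. Thus Lemma 1 applies. Since the $\delta_j$ are non-decreasing, $\xi_E(i)$ determines $\xi_E(1),\dots,\xi_E(i-1)$. The sum in (a) is therefore the last sum in Lemma 1, and the other terms there are non-negative.

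(b) Put $\theta=w_{(c,c']}$ and $\sigma=w_{(c',c]}$, and list the samples of $x_E^k$ in schedule order. By (P1) and (P3), a sample of $x_j$ with $j\in(c,c']$ is a function of $\theta$ and earlier samples of $x_c$. Likewise, a sample of $x_j$ with $j\in(c',c]$ is a function of $\sigma$ and earlier samples of $x_{c'}$. Lemma 1 gives $I(\theta;\sigma|x_E^k)\le I(\theta;\sigma)=0$. ∎
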